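\documentclass[12pt,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}

\title{Controllability and observability of grid graphs with unknown weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many nodes of an $n_1\times\dots\times n_d$ grid, $n_1\le\dots\le n_d$, must be controlled (observed) for its Laplacian dynamics to be controllable (observable) for every choice of the edge weights. For nonzero weights of arbitrary sign we prove that, in every dimension, the answer is $n_1\cdots n_{d-1}$: no placement improves on the smallest face. Equivalently, this is the zero forcing number of the grid. The proof gives a lower bound for Cartesian products of arbitrary graphs. The bound is also exact for cylinders and tori, unless the dominant factor is a repeated odd cycle. For positive weights we show that a face is optimal if and only if $n_d>\sum_{\ell<d}(n_\ell-1)$, and in dimension three we find the exact minimum and an optimal set. For the $n\times n\times n$ grid the minimum is $\lceil 3n^2/4\rceil$. Finally, for fixed $d$ and $n_1\to\infty$, we prove that the power domination number of the grid is asymptotic to $n_1\cdots n_{d-1}/(2d)$.
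\end{abstract}

\section{Introduction}

Systems arranged on a lattice arise in the coordination of agents, in quantum transport and in finite difference models of continuous media. In these applications the lattice is usually known exactly. The couplings are not: they are uncertain gains, imperfect hopping amplitudes or coefficients of a heterogeneous material.

Notarstefano and Parlangeli \cite{NP} studied the nodes from which the Laplacian of an unweighted grid is controllable, with the aim of obtaining rules that can be read from the node labels. Their analysis rests on the fact that the Laplacian is a Kronecker sum of path Laplacians, and this structure is lost as soon as one weight changes. Here we ask for control nodes that work for \emph{all} weights, so that controllability is a property of the graph alone. One face of the grid always works, because the state can be recovered from it layer by layer. The question is whether some other placement, possibly in the interior, needs fewer nodes.

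Three lines of research are related to this question. The first deals with known weights. Paths and cycles are treated in \cite{PN}, grids in \cite{NP}, and Cartesian products of networks in \cite{CNM}. Minimum control sets for a Turing model on planar grids and cylinders are found in \cite{Tur}.

The second concerns strong structural controllability, that is, controllability for all matrices with a given pattern. This property is governed by a coloring rule called \emph{zero forcing} \cite{BG,BDHSY,MZC,MHM18}. The least size of a zero forcing set is known for planar grids, two-dimensional cylinders and hypercubes \cite{AIM}, for two-dimensional tori \cite{Ben}, and for Hamming graphs \cite{ASZ}. It is also known for the product of a connected graph with a cycle of at least twice its order \cite{KKL}. General lower bounds for Cartesian products are given in \cite{Cam}. To our knowledge, the value was not known for grids of dimension three or more with comparable sides larger than two. Patterns with prescribed signs are studied in \cite{Tsa,GB,MHM19}. In particular, it is observed in \cite{GB} that knowing the signs saves one node on the $2\times2\times2$ cube.

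The third line is power domination \cite{Hay}, which models sensors that measure a node together with its neighbors. Planar grids are solved in \cite{DH}, and the link with zero forcing is developed in \cite{Dean,Ben}.

We obtain three results. Let $n_1\le\dots\le n_d$ be the sides of the grid and $F=n_1\cdots n_{d-1}$ the size of its smallest face.

First, when the weights may have either sign, exactly $F$ control nodes are needed in every dimension (Theorem~\ref{thm:grid}). The standard lower bound, the nullity of a real symmetric Kronecker sum, stops at $\lceil 3n^2/4\rceil$ on the $n\times n\times n$ grid. We go beyond it by giving the summands matrix coefficients that do not commute. This yields a bound for products of arbitrary graphs (Theorem~\ref{thm:product}). It also tells us exactly when a cross-section of a cylinder or torus is optimal (Theorem~\ref{thm:torus}).

Second, when the weights are positive, as in consensus networks, the answer changes. In any dimension, fewer than $F$ nodes suffice exactly when $n_d\le\sum_{\ell<d}(n_\ell-1)$ (Theorem~\ref{thm:dichotomy}). For a three-dimensional grid with sides $a\le b\le c$ the minimum is
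\[
ab-\Big\lfloor \tfrac14\,(a+b-c)_+^2\Big\rfloor ,
\]
and an optimal set is cut out of a face by one linear inequality on the labels (Theorem~\ref{thm:3d}). On a large cube, knowing the signs thus saves one quarter of the control nodes, and no more.

Third, for fixed $d$ and $n_1\to\infty$, the power domination number is asymptotic to $F/(2d)$ (Theorem~\ref{thm:power}).

Some of our tools come from other areas. The matrix identity in Lemma~\ref{lmm:root} belongs to the theory of generalized Clifford algebras and matrix factorizations \cite{Chi,HUB}. Anticommuting signs underlie the treatment of hypercubes in \cite{AIM} and Huang's theorem \cite{Hua}, which was extended with roots of unity in \cite{Tik}. Alon \cite{Alon} used a related identity in characteristic two to bound zero forcing on Cayley graphs. For positive weights we use the symmetric chains of \cite{BTK} and the disjoint path argument of \cite{Lin}. The determinants that arise are weighted versions of those linking the Lefschetz property to lozenge tilings \cite{CN}.

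Section~\ref{sec:setup} states the problem and reduces it to combinatorial conditions. Sections~\ref{sec:signed} and~\ref{sec:positive} treat arbitrary and positive weights, and Section~\ref{sec:power} treats power domination. The Appendix recalls three classical facts.

\paragraph*{Notation}
We write $e_i$ for the canonical basis vectors, $I$ for an identity matrix, $\otimes$ for the Kronecker product, and $z_+=\max(z,0)$. The number of nodes of a graph $G$ is $|G|$.

\section{Problem set-up and motivations}
\label{sec:setup}

\subsection{Preliminaries on graph theory}

Graphs are finite, simple and undirected, and $u\sim v$ means that $u$ and $v$ are adjacent. The Cartesian product $G_1\Box\dots\Box G_d$ has as nodes the $d$-tuples of nodes of the factors. Two tuples are adjacent when they differ in exactly one position and are adjacent in that factor. The path $P_n$ has nodes $0,\dots,n-1$, and $C_n$ is the cycle with $n\ge3$ nodes. A \emph{grid} is a product
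\[
P_{n_1}\Box\dots\Box P_{n_d},\qquad d\geq 2,\quad 2\le n_1\le\dots\le n_d .
\]
Its \emph{bottom face} consists of the $F=n_1\cdots n_{d-1}$ nodes whose last coordinate is zero.

A matrix $M$ indexed by the nodes \emph{has graph $G$} if, for $u\ne v$, we have $M_{uv}\neq0$ exactly when $u\sim v$. The diagonal is arbitrary. We call $M$ \emph{cooperative} if, in addition, it is real and $M_{uv}>0$ for $u\sim v$. Given real edge weights $w_{uv}=w_{vu}$, the weighted Laplacian is defined by
\[
(Lx)_u=\sum_{v\sim u}w_{uv}(x_u-x_v).
\]
Let $\LL(G)$ be the set of Laplacians with nonzero weights, and $\LL_+(G)$ the set of those with positive weights.

Color a set $S$ of nodes black and all other nodes white. A black node with exactly one white neighbor \emph{forces} that neighbor to become black. If repeated forcing blackens the whole graph, $S$ is a \emph{zero forcing set}. The least size of such a set is $Z(G)$. By performing each force simultaneously in all copies of $G$, one gets the known bound \cite{AIM}
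\begin{equation}\label{eq:upper}
Z(G\Box H)\le Z(G)\,|H| .
\end{equation}
Since $Z(P_n)=1$ and $Z(C_n)=2$, this is the bound given by a cross-section. In particular, the bottom face of a grid is a zero forcing set.

\subsection{Controllability and observability with unknown weights: analysis tools}

For a set of nodes $S$, let $B_S$ have columns $e_v$, $v\in S$, and consider
\begin{equation}\label{eq:system}
\dot x=-Lx+B_Su,\qquad y=B_S^Tx .
\end{equation}
By the Popov--Belevitch--Hautus (PBH) test, $(M,B_S)$ is controllable if and only if no eigenvector of $M^T$ vanishes on $S$. As $L$ is symmetric, \eqref{eq:system} is controllable exactly when it is observable.

We say that $S$ \emph{controls} a class of matrices if $(M,B_S)$ is controllable for every $M$ in the class. We denote by $\kappa(G)$ the least size of a set that controls $\LL(G)$, and by $\kappa_+(G)$ the least size of a set that controls $\LL_+(G)$. Clearly $\kappa_+(G)\le\kappa(G)$.

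The basic property of zero forcing \cite{AIM} remains true when the entries of the matrix are replaced by blocks.

\begin{lemma}[Propagation of zeros]\label{lmm:block}
Let $X$ be a complex matrix with $m\times m$ blocks $X_{vu}$ indexed by the nodes of $G$. Assume that $X_{vu}$ is invertible for $u\sim v$, and zero for distinct nonadjacent $u,v$. If $Xx=0$ and $x_v=0$ on a zero forcing set, then $x=0$. Consequently $\dim\ker X\le m\,Z(G)$.
\end{lemma}

\begin{pf}
Suppose that the blocks $x_v\in\complex^m$ vanish at all black nodes and that $v$ forces $u$. Block row $v$ of $Xx=0$ reads $X_{vu}x_u=0$, so $x_u=0$. By induction $x=0$. Hence restriction to a zero forcing set is injective on $\ker X$.
\end{pf}

The next two lemmas are Laplacian versions of known criteria for pattern matrices \cite{MZC,MHM18,Tsa}. We prove them because the diagonal of a Laplacian is not free.

\begin{lemma}[Arbitrary signs]\label{lmm:signed}
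Let $G$ have no isolated nodes. A set $S$ controls $\LL(G)$ if and only if it is a zero forcing set. In that case it controls all matrices with graph $G$. In particular $\kappa(G)=Z(G)$.
\end{lemma}

\begin{pf}
Sufficiency follows from the PBH test and Lemma~\ref{lmm:block} with $m=1$ and $X=M^T-\lambda I$.

Conversely, suppose that forcing from $S$ stops with a nonempty white set $\mathcal W$. No node outside $\mathcal W$ has exactly one neighbor in $\mathcal W$. Let $E'$ be the set of edges that meet $\mathcal W$; it is nonempty. Consider the vector space of real flows $\phi_{uv}=-\phi_{vu}$ on $E'$ whose divergence $x_u=\sum_v\phi_{uv}$ vanishes outside $\mathcal W$.

For each edge $uv\in E'$, with $u\in\mathcal W$, some flow in this space has $\phi_{uv}\ne0$ and $x_u\neq x_v$. If $v\in\mathcal W$, take the unit flow along $uv$. Otherwise take the unit flow along $u,v,u'$, where $u'$ is another neighbor of $v$ in $\mathcal W$. A real vector space is not a finite union of proper subspaces, so a single flow has both properties on all of $E'$.

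Put $w_{uv}=\phi_{uv}/(x_u-x_v)$ on $E'$, and $w_{uv}=1$ on the other edges. Then $L\in\LL(G)$, $Lx=x$, $x\ne0$, and $x$ vanishes on $S$.
\end{pf}

Call a nonzero real vector $y$ \emph{balanced} if the following holds at every node $v$ with $y_v=0$: either $y$ vanishes at all neighbors of $v$, or it takes both signs among them. Every real eigenvector of a cooperative matrix is balanced, by row $v$ of the eigenvector equation.

\begin{lemma}[Positive weights]\label{lmm:positive}
Let $G$ be connected and $S\neq\emptyset$. Then $S$ controls $\LL_+(G)$ if and only if no balanced vector vanishes on $S$.
\end{lemma}

\begin{pf}
Sufficiency holds because $-L$ is cooperative and symmetric. Conversely, let $y$ be balanced and zero on $S$. On each edge with $\operatorname{sign}y_u>\operatorname{sign}y_v$ choose a flow $\phi_{uv}=-\phi_{vu}>0$, so that inflow equals outflow at every zero of $y$. This is possible: at a zero with $p\ge1$ positive and $q\geq1$ negative neighbors, use the values $1/p$ and $1/q$ on the corresponding edges. Let $g_u=\sum_v\phi_{uv}$ be the divergence.

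Let $D$ be a connected component of the subgraph induced by $\{y>0\}$ or by $\{y<0\}$, and let $L_D$ be its unweighted Laplacian. Some edge leaves $D$, since $G$ is connected and $D$ misses $S$. So the mean of $g$ over $D$ is nonzero and has the sign of $y$ on $D$. Define
\[
x|_D=(I-\alpha L_D)^{-1}g|_D
\]
on every component, and put $x=0$ at the zeros of $y$. As $\alpha\to\infty$, the vector $x|_D$ tends to the constant equal to this mean. Hence, for large $\alpha$, the vector $x$ is well defined and has the same signs as $y$.

Give weight $\alpha$ to the edges inside the components, weight $\phi_{uv}/(x_u-x_v)>0$ to the edges that carry flow, and weight $1$ to the rest. For $u\in D$ we get $(Lx)_u=\alpha(L_Dx)_u+g_u=x_u$. At a zero of $y$ we get $(Lx)_u=g_u=0$. Thus $x$ is an eigenvector of $L\in\LL_+(G)$ that vanishes on $S$.
\end{pf}

\subsection{Motivating applications}

\subsubsection*{\bf Consensus and diffusion}
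With positive weights, \eqref{eq:system} describes agents that run a consensus law with unknown gains. It also describes the finite difference heat equation in a box of unknown conductivity. The number $\kappa_+$ is the least number of leaders, or point actuators, that is guaranteed to work. The number $\kappa$ plays the same role when antagonistic links are possible.

\subsubsection*{\bf Quantum walks}
Let $H_0$ be real symmetric with a connected graph, and let its nonzero off-diagonal entries have the same sign. By \cite[Corollary~3.8]{BDHSY}, the matrices $iH_0$ and $ie_ve_v^T$, $v\in S$, generate the full unitary Lie algebra if and only if $(H_0,B_S)$ is controllable. Theorem~\ref{thm:3d} therefore gives the least number of on-site controls for a walk on a cubic lattice with unknown couplings of one sign and an unknown potential.

\subsubsection*{\bf Monitoring of power networks}
A phasor measurement unit gives access to the state of its node and of all adjacent nodes. By Lemma~\ref{lmm:signed}, a set of such sensors guarantees observability for all of $\LL(G)$ exactly when the sensors and their neighbors form a zero forcing set. The least number of sensors is the \emph{power domination number} $\gamma_P(G)$.

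\section{Controllability and observability for weights of arbitrary sign}
\label{sec:signed}

\subsection{Kronecker sums with matrix coefficients}

We look for a block matrix on a product graph that has a large kernel. The first step is to write a sum of polynomials of degree $k$ as the $k$-th power of a linear expression. This is a known construction \cite{Chi,HUB}, and we include its proof.

\begin{lemma}[Linear $k$-th root]\label{lmm:root}
Let $f_1,\dots,f_d$ be monic complex polynomials of degree $k\ge1$, and let $m=k^d$. There are matrices $\Gamma_0,\dots,\Gamma_d\in\complex^{m\times m}$, with $\Gamma_1,\dots,\Gamma_d$ invertible, such that
\begin{equation}\label{eq:root}
\Big(\Gamma_0+\sum_{\ell=1}^d z_\ell\Gamma_\ell\Big)^k=\Big(\sum_{\ell=1}^d f_\ell(z_\ell)\Big)I
\end{equation}
as polynomials in commuting variables $z_1,\dots,z_d$.
\end{lemma}

\begin{pf}
Let $\omega$ be a primitive $k$-th root of unity, and write $f_\ell(z)=\prod_{j=0}^{k-1}(z-\theta_{\ell j})$. On $\complex^k$, with indices modulo $k$, define
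\[
\Omega e_j=\omega^je_j,\qquad R_\ell(z)e_j=(z-\theta_{\ell j})e_{j+1}.
\]
Then $\Omega^k=I$, $R_\ell(z)^k=f_\ell(z)I$ and $\Omega R_\ell(z)=\omega R_\ell(z)\Omega$. Put
\[
Y_\ell=\underbrace{\Omega\otimes\dots\otimes\Omega}_{\ell-1}\otimes R_\ell(z_\ell)\otimes\underbrace{I\otimes\dots\otimes I}_{d-\ell}.
\]
We have $Y_\ell^k=f_\ell(z_\ell)I$, and $Y_{\ell}Y_{j}=\omega Y_jY_\ell$ for $j<\ell$. Apply fact (i) of the Appendix to the pair $Y_1+\dots+Y_{\ell-1}$ and $Y_\ell$. By induction on $\ell$ this gives $(\sum_\ell Y_\ell)^k=\sum_\ell Y_\ell^k$.

Each $Y_\ell$ is affine in $z_\ell$. Its leading coefficient $\Gamma_\ell$ is a Kronecker product of copies of $\Omega$, a cyclic shift and identities, so it is invertible. Let $\Gamma_0$ be the sum of the constant terms.
\end{pf}

\begin{theorem}[Lower bound for Cartesian products]\label{thm:product}
Let $G=G_1\Box\dots\Box G_d$ be a product of arbitrary graphs. For each $\ell$, let $A_\ell$ be a matrix with graph $G_\ell$ and let $f_\ell$ be a monic polynomial of degree at most $k$, where $k\geq1$. Then
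\begin{equation}\label{eq:product}
Z(G)\ \ge\ \frac1k\prod_{\ell=1}^d\dim\ker f_\ell(A_\ell).
\end{equation}
In particular, if the minimal polynomial of each $A_\ell$ has degree at most $k$, then $Z(G)\ge|G|/k$. In all cases
\begin{equation}\label{eq:size}
Z(G)\ \ge\ \frac{|G|}{\max_\ell|G_\ell|}.
\end{equation}
\end{theorem}

\begin{pf}
Multiplying $f_\ell$ by a power of $z$ can only enlarge the kernel, so we may assume that all degrees equal $k$. Take the matrices of Lemma~\ref{lmm:root}. Let $\hat A_\ell=I\otimes\dots\otimes A_\ell\otimes\dots\otimes I$, with $A_\ell$ in position $\ell$, and define
\[
X=I\otimes\Gamma_0+\sum_{\ell=1}^d\hat A_\ell\otimes\Gamma_\ell .
\]
If the nodes $v$ and $u$ differ only in position $\ell$, the block $X_{vu}$ equals $(A_\ell)_{v_\ell u_\ell}\Gamma_\ell$. If they differ in several positions, the block is zero. So Lemma~\ref{lmm:block} applies and gives $\dim\ker X\le m\,Z(G)$.

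The matrices $\hat A_\ell$ commute, so they can be substituted for the variables in \eqref{eq:root}. This gives
\[
X^k=\Big(\sum_{\ell=1}^d f_\ell(\hat A_\ell)\Big)\otimes I .
\]
Hence $\ker X^k$ contains $\ker f_1(A_1)\otimes\dots\otimes\ker f_d(A_d)\otimes\complex^m$. The nullity of a product of square matrices is at most the sum of their nullities. Therefore
\[
m\prod_{\ell=1}^d\dim\ker f_\ell(A_\ell)\le\dim\ker X^k\le k\dim\ker X\le k\,m\,Z(G),
\]
which proves \eqref{eq:product}. For the second statement, let $f_\ell$ be the minimal polynomial of $A_\ell$. For \eqref{eq:size}, let $A_\ell$ be the unweighted Laplacian of $G_\ell$ and $f_\ell$ its characteristic polynomial.
\end{pf}

The matrix $X$ is not the state matrix of any system of the form \eqref{eq:system}. It serves only to count, and the auxiliary dimension $m$ cancels.

\subsection{Grids, cylinders and tori}

\begin{theorem}[Grid controllability (observability)]\label{thm:grid}
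For every grid $G=P_{n_1}\Box\dots\Box P_{n_d}$ with $n_1\le\dots\le n_d$,
\[
\kappa(G)=Z(G)=n_1\cdots n_{d-1}.
\]
Thus, for every set with fewer nodes than the bottom face, there are nonzero real weights for which \eqref{eq:system} is neither controllable nor observable.
\end{theorem}

\begin{pf}
The upper bound \eqref{eq:upper} and the lower bound \eqref{eq:size} both equal $|G|/n_d$. Lemma~\ref{lmm:signed} gives $\kappa(G)=Z(G)$.
\end{pf}

By \eqref{eq:size}, no product of graphs with $n_1,\dots,n_d$ nodes has a smaller zero forcing number than the grid.

We now allow periodic directions. Define the \emph{depth} of $P_n$ to be $n$ and the depth of $C_n$ to be $n/2$.

\begin{theorem}[Cylinders and tori]\label{thm:torus}
Let $G$ be a Cartesian product of paths and cycles, each with at least two nodes, and let $\rho$ be the largest depth of a factor.
\begin{enumerate}
\item[(i)] If $\rho$ is an integer, or if only one factor has depth $\rho$, then $\kappa(G)=Z(G)=|G|/\rho$.
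\item[(ii)] Otherwise $|G|/(\rho+\frac12)\le \kappa(G)=Z(G)<|G|/\rho$.
\end{enumerate}
\end{theorem}

\begin{pf}
Lemma~\ref{lmm:signed} gives $\kappa(G)=Z(G)$, and \eqref{eq:upper} gives $Z(G)\le|G|/\rho$. For a path let $A_\ell$ be its Laplacian. For a cycle let $A_\ell$ be the matrix in fact (ii) of the Appendix. A factor of depth $\rho_\ell$ then has a matrix whose minimal polynomial has degree $\lceil\rho_\ell\rceil$. Theorem~\ref{thm:product} yields $Z(G)\ge|G|/\lceil\rho\rceil$. This settles the case of integer $\rho$, and the lower bound in (ii).

Let $\rho=k+\frac12$ be attained by a single factor, which must be $C_{2k+1}$. For this factor, let $f_\ell$ have as roots the $k$ double eigenvalues of $A_\ell$. Then $\dim\ker f_\ell(A_\ell)=2k$. All other depths are at most $k$, so for the other factors we can use minimal polynomials. Now \eqref{eq:product} gives
\[
Z(G)\ge\frac1k\cdot2k\cdot\frac{|G|}{2k+1}=\frac{|G|}{\rho}.
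\]

In case (ii), two factors equal $C_n$, where $n=2\rho$ is odd. It is known that $Z(C_n\Box C_n)=2n-1$ for odd $n$ \cite[Theorem~2.6]{Ben}. So \eqref{eq:upper} gives $Z(G)\le(2n-1)|G|/n^2<|G|/\rho$.
\end{pf}

For example, the $10\times10\times10$ grid needs $100$ control nodes, and the torus of the same size needs $200$. The torus $C_5\Box C_7\Box C_9$ needs $70$.

\section{Controllability and observability for positive weights}
\label{sec:positive}

The \emph{level} of a grid node is the sum of its coordinates. We denote by $h_r$ the number of nodes of level $r$.

\subsection{A lower bound and a transfer identity}

\begin{lemma}[Level bound]\label{lmm:level}
For every grid $G$ and every $r$ we have $\kappa_+(G)\ge h_r$.
\end{lemma}

\begin{pf}
Let $M$ be the Kronecker sum of the matrices $K_{n_1},\dots,K_{n_d}$ in fact (iii) of the Appendix. It is symmetric and cooperative, with graph $G$. The number $\sum_\ell(n_\ell-1)-2r$ is an eigenvalue of $M$ with multiplicity $h_r$. If $0<|S|<h_r$, some real eigenvector vanishes on $S$. This vector is balanced, so $S$ does not control $\LL_+(G)$, by Lemma~\ref{lmm:positive}. The empty set controls nothing.
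\end{pf}

For upper bounds we propagate zeros one level at a time. Let $G=Q\Box P_c\Box H$, where $Q$ is a product of paths and $H$ is any graph, possibly a single node. Write the nodes as $[p,k,\eta]$. Let $Q_s$ be the set of nodes of $Q$ of level $s$; it may be empty. The level of $[p,k,\eta]$, for $p\in Q_s$, is defined as $s+k$.

A \emph{step matrix} $T_s$ has rows indexed by $Q_s$ and columns indexed by $Q_{s+1}$. Its entry $(p,p')$ is positive if $p\sim p'$, and zero otherwise.

\begin{lemma}[Transfer across a level]\label{lmm:transfer}
Let $x$ be a real or complex eigenvector of a cooperative matrix $M$ with graph $Q\Box P_c\Box H$. Assume that $x$ vanishes on all levels below $r$. Fix $\eta$, and let $y(p)=x_{[p,0,\eta]}$ for $p\in Q_r$. Then:
\begin{enumerate}
\item[(i)] there are step matrices such that $T_{r-c}T_{r-c+1}\cdots T_{r-1}\,y=0$;
\item[(ii)] if $y=0$, then $x$ vanishes at all nodes $[p,k,\eta]$ of level $r$.
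\end{enumerate}
\end{lemma}

\begin{pf}
For $r-c<s\le r$ and $p\in Q_s$, put $y_s(p)=x_{[p,r-s,\eta]}$. Thus $y_r=y$, and the vectors $y_s$ list the values of $x$ at the nodes in (ii). Put also $y_{r-c}=0$.

Let $r-c\le s<r$ and $p\in Q_s$, and consider the node $v=[p,r-1-s,\eta]$ of level $r-1$. The vector $x$ vanishes at $v$ and at its neighbors of levels $r-2$ and $r-1$. So row $v$ of the eigenvector equation reads
\[
\beta_v\,y_s(p)+\sum_{p'\in Q_{s+1},\ p'\sim p}M_{v,[p',r-1-s,\eta]}\;y_{s+1}(p')=0 .
\]
Here $\beta_v=M_{v,[p,r-s,\eta]}>0$ if $s>r-c$. If $s=r-c$ the first term is absent, and we may take $\beta_v=1$ because $y_{r-c}=0$. Dividing by $\beta_v$ gives $y_s=-T_sy_{s+1}$ for a step matrix $T_s$. Both statements follow by iteration.
\end{pf}

\subsection{Optimal control sets}

\begin{theorem}[Optimality of a face]\label{thm:dichotomy}
Let $G$ be a grid of any dimension, and let $\sigma=\sum_{\ell<d}(n_\ell-1)$. Then $\kappa_+(G)=F$ if $n_d>\sigma$, and $\kappa_+(G)<F$ if $n_d\le\sigma$.
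\end{theorem}

\begin{pf}
Write $G=Q\Box P_c$ with $c=n_d$. If $c>\sigma$, every $p\in Q$ extends to exactly one node of level $\sigma$, so $h_\sigma=F$. Then Lemma~\ref{lmm:level} and the bound $\kappa_+(G)\le \kappa(G)=F$ give the claim.

Let $c\le\sigma$. The set $Q_\sigma$ consists of a single corner $p^*$. Let $S$ be the bottom face without $[p^*,0]$, and suppose that an eigenvector $x$ of some $L\in\LL_+(G)$ vanishes on $S$. We show by induction on $r$ that $x$ vanishes on level $r$, using Lemma~\ref{lmm:transfer} with $M=-L$.

For $r\neq\sigma$ we have $y=0$, because $x$ vanishes on $S$. For $r=\sigma$, the matrix $T_{\sigma-c}\cdots T_{\sigma-1}$ is a single column. It is nonzero, because all factors are nonnegative and some path with increasing levels joins $Q_{\sigma-c}$ to $p^*$. So $y=0$ in this case too. Hence $x=0$, a contradiction, and $S$ controls $\LL_+(G)$.
\end{pf}

In dimension three the step matrices are bidiagonal. This allows us to remove a whole triangle from the face.

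\begin{theorem}[Three-dimensional grids]\label{thm:3d}
Let $G=P_a\Box P_b\Box P_c$ with $a\le b\le c$, and let
\[
S_0=\{[i,j,0]\;:\;0\le i<a,\ \ 0\le j<b,\ \ i+2j\le b+c-2\}.
\]
\begin{enumerate}
\item[(i)] The set $S_0$ controls all cooperative matrices with graph $G$, symmetric or not. More generally, for any graph $H$, the union of the copies of $S_0$ controls all cooperative matrices with graph $G\Box H$.
\item[(ii)] No smaller set controls $\LL_+(G)$, and
\[
\kappa_+(G)=|S_0|=ab-\Big\lfloor\tfrac14\,(a+b-c)_+^2\Big\rfloor .
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Let $Q=P_a\Box P_b$. We partition $Q$ into the \emph{hooks}
\[
\mathcal H_\mu=\{(i,j):\min(i,b-1-j)=\mu\},\qquad \mu=0,\dots,a-1 .
\]
The hook $\mathcal H_\mu$ is the path that runs from $(\mu,0)$ to $(\mu,b-1-\mu)$, and then to $(a-1,b-1-\mu)$. The level increases by one at each step, and the hook has $\lambda_\mu=a+b-1-2\mu$ nodes. The number of nodes that precede $(i,j)$ on its hook is
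\[
i+j-\mu=\max(j,\ i+2j-b+1).
\]
Since $j<b\le c$, this number is less than $c$ exactly when $[i,j,0]\in S_0$. In other words, $S_0$ consists of the first $\min(c,\lambda_\mu)$ nodes of each hook.

To prove (i), note first that the transpose of a cooperative matrix is cooperative. So it is enough to show that a vector $x$ satisfying $Mx=\lambda x$ and vanishing on all copies of $S_0$ is zero. Assume that $x$ vanishes on the levels below $r$, and fix a node $\eta$ of $H$. The vector $y$ of Lemma~\ref{lmm:transfer} is supported on
\[
J=\{p\in Q_r:[p,0]\notin S_0\}.
\]
If $J$ is empty, then $y=0$. Otherwise, for $r-c\le s\le r$, let $J_s$ be the set of nodes of $Q_s$ that lie on a hook meeting $J$. Every node of $J$ has at least $c$ predecessors on its hook. Hence $|J_s|=|J|$ and $J_r=J$, and the hooks match $J_s$ with $J_{s+1}$ along edges of $Q$.

Label and order the nodes of each $Q_s$ by their first coordinate. Row $i$ of $T_s$ can be nonzero only in columns $i$ and $i+1$. Consider a nonzero term in the expansion of a minor of $T_s$, given by a bijection $\pi$ from rows to columns. For rows $i<i'$ we have $\pi(i)\le i+1\le i'\le\pi(i')$. So $\pi$ preserves the order, and the term is positive. It follows that all minors of $T_s$ are nonnegative, and that the minor with rows $J_s$ and columns $J_{s+1}$ is positive.

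By the Cauchy--Binet formula, the minor of $T_{r-c}\cdots T_{r-1}$ with rows $J_{r-c}$ and columns $J$ is a sum of nonnegative terms, at least one of which is positive. Thus the columns indexed by $J$ are independent, and Lemma~\ref{lmm:transfer}(i) gives $y=0$. By Lemma~\ref{lmm:transfer}(ii), applied to every $\eta$, the vector $x$ vanishes on level $r$. Induction on $r$ proves (i).

To prove (ii), let $r=\lfloor(a+b+c-3)/2\rfloor$. The nodes of level $r$ in $\mathcal H_\mu\times P_c$ correspond to the solutions of
\[
s+k=r-\mu=\lfloor(\lambda_\mu+c-2)/2\rfloor,\qquad 0\le s<\lambda_\mu,\quad 0\le k<c .
\]
The right-hand side lies between $\min(c,\lambda_\mu)-1$ and $\max(c,\lambda_\mu)-1$, so there are $\min(c,\lambda_\mu)$ solutions. Summing over the hooks gives $h_r=|S_0|$. Lemma~\ref{lmm:level} and part (i) then give $\kappa_+(G)=|S_0|$. Finally,
\[
|S_0|=ab-\sum_{\mu=0}^{a-1}(a+b-c-1-2\mu)_+=ab-\Big\lfloor\tfrac14\,(a+b-c)_+^2\Big\rfloor ,
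\]
where we used $a+b-c\le a$.
\end{pf}

Figure~\ref{fig:hooks} shows the construction for the $4\times4\times4$ grid. The twelve boxed nodes control the grid for all positive weights. By Theorem~\ref{thm:grid}, no fifteen nodes do so when both signs are allowed.

\begin{figure}[htbp]
\centering
$\begin{array}{c|cccc}
j=3&\boxed{0}&0&0&0\\[2pt]
j=2&\boxed{0}&\boxed{1}&\boxed{1}&1\\[2pt]
j=1&\boxed{0}&\boxed{1}&\boxed{2}&\boxed{2}\\[2pt]
j=0&\boxed{0}&\boxed{1}&\boxed{2}&\boxed{3}\\[2pt]\hline
&i=0&i=1&i=2&i=3
\end{array}$
\caption{Bottom face of the $4\times4\times4$ grid. Each node shows the index of its hook, and the nodes of $S_0$ are boxed.}
\label{fig:hooks}
\end{figure}

\begin{remark}[Eigenvalue multiplicities]
By Theorem~\ref{thm:3d}(i), every eigenvalue of a cooperative matrix on a three-dimensional grid has geometric multiplicity at most $|S_0|$. The matrix in the proof of Lemma~\ref{lmm:level} attains this bound. A Kronecker sum of real symmetric matrices whose graphs are paths becomes cooperative after a diagonal change of signs. On the $n\times n\times n$ grid its nullity is therefore at most $\lceil3n^2/4\rceil$. This is why ordinary real symmetric Kronecker sums cannot prove Theorem~\ref{thm:grid}.
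\end{remark}

\begin{remark}[Higher dimensions]
For the grid with $d\ge4$ sides equal to $n$, Lemma~\ref{lmm:level} and Theorem~\ref{thm:3d}(i) give
\[
\max_r h_r\le\kappa_+(G)\le\lceil3n^2/4\rceil\,n^{d-3}.
\]
We do not know the exact value in general.
\end{remark}

\section{Observability from sensors that measure a neighborhood}
\label{sec:power}

A sensor at an interior node of a face measures $2d-1$ nodes of that face. Covering the face in this way takes about $F/(2d-1)$ sensors. We show that interior placements do better, and that Theorem~\ref{thm:grid} gives the correct constant.

\begin{theorem}[Power domination of grids]\label{thm:power}
For every $d\geq2$ there is a constant $C_d$ such that every $d$-dimensional grid $G$ satisfies
\[
\frac{F}{2d}\le\gamma_P(G)\le\Big(1+\frac{C_d}{\sqrt{n_1}}\Big)\frac F{2d}.
\]
\end{theorem}

\begin{pf}
For the lower bound we use the argument of \cite{Dean,Ben}. Replace each sensor by its node and all of its neighbors but one. This uses at most $2d$ nodes per sensor, and the omitted neighbors can then be forced. So $2d\,\gamma_P(G)\ge Z(G)=F$.

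For the upper bound, all implied constants depend only on $d$. We may assume that $n_1$ is large, since $\gamma_P(G)\le F$. Sensors and their neighbors are black at the start, and it suffices to blacken the bottom face.

\emph{Coordinates.} Write the nodes as $[s,y,h]$, where $s$ is the first coordinate, $h$ is the last, and $y=(y_1,\dots,y_{d-2})$. Fixing $y$ gives a planar \emph{slice}; there are $F/n_1$ slices. In a slice we use $u=h+s$ and $v=h-s$, and write $(u,v)_y$ for the node. Its neighbors in the slice are among the points $(u\pm1,v\pm1)_y$. Every pair of integers with
\begin{equation}\label{eq:node}
u\equiv v \pmod 2,\qquad u+v\ge0,\qquad v\le0,\qquad u\le n_1-1
\end{equation}
is a node, because $0\le h\le s\le u$.

Let $W=\lceil\sqrt{n_1}\rceil$, and let $\tau(z)$ be the distance from $z$ to the nearest multiple of $2W$. Put
\[
p=2d-1,\qquad\psi_0=\Big\lfloor\frac{n_1-1}2\Big\rfloor,\qquad\psi(y)=\psi_0+\sum_{i=1}^{d-2}i\,\tau(y_i).
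\]
The values of $\psi$ on adjacent slices differ by at most $d-2$. Call a slice \emph{regular} if no $y_i$ is a multiple of $W$ or the last value in its range. On the slices adjacent to a regular slice $y$, the function $\psi$ takes all the values $\psi(y)\pm1,\dots,\psi(y)\pm(d-2)$. The fraction of irregular slices is $O(1/W)$.

For integers $t\le t^*:=2\psi_0-1$, define
\[
c_y(t)=1+\Big\lfloor\frac{t-2\psi(y)}p\Big\rfloor\le0,\qquad
\Delta_y(t)=\{\text{nodes }(u,v)_y: u\le t,\ v\le c_y(t)\}.
\]
The triangles $\Delta_y(t)$ grow with $t$ and are empty for $t<0$. The nodes of $\Delta_y(t)$ with $h=0$ are those with $-c_y(t)\le s\le t$. For adjacent slices, $|c_y(t)-c_{y'}(t)|\le1$.

\emph{Sensors.} In each slice, place sensors at the following nodes:
\begin{enumerate}
\item[(a)] all nodes of the form $(2\psi(y)+pc,\;c)_y$ with $c\le0$;
\item[(b)] all nodes of the triangles $\Delta_y(t)$ with $t+c_y(t)\le4$;
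\item[(c)] all nodes with $h=0$ outside $\Delta_y(t^*)$;
\item[(d)] all nodes with $h=0$, if the slice is irregular.
\end{enumerate}
The node in (a) has $h=\psi(y)+dc\geq0$. So (a) uses at most $1+\psi(y)/d=n_1/(2d)+O(W)$ sensors per slice. Items (b) and (c) use $O(1)$ and $O(W)$ sensors per slice, and (d) uses $O(F/W)$ in total. The overall number is $F/(2d)+O(F/\sqrt{n_1})$.

By (c), it remains to prove by induction on $t\le t^*$ that all triangles $\Delta_y(t)$ become black. Assume this for $t-1$, and fix $y$. By (b) we may assume that $t+c_y(t)\geq5$. The set $\{\pm1\}\cup\{2i:|i|\le d-2\}$ is a complete system of residues modulo $p$. So we can write
\[
t=2\psi(y)+pc+\delta
\]
with $\delta$ in this set and $c$ an integer. Since $|\delta|<p$, we have $c\le c_y(t-1)\le c_y(t)\le c+1$. In particular $c\le0$ and $t+c\ge4$.

\emph{The new row.} Let $R$ be the set of nodes $(t,v)_y$ with $v\le c_y(t-1)$. Two consecutive nodes $(t,v\pm1)_y$ of $R$ have the black common neighbor $(t-1,v)_y$, where $v\le c_y(t-1)-1$. The other neighbors of this node are of the form $(t-2,v\pm1)_y$, or $(t-1,v)_{y'}$ with $y'$ adjacent to $y$. They lie in $\Delta_y(t-1)$ and $\Delta_{y'}(t-1)$ respectively, so they are black. Hence, if one of two consecutive nodes of $R$ is black, the other can be forced. It suffices to find one black node in $R$.

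If the slice is irregular, $(t,-t)_y\in R$ is a sensor by (d). Suppose that it is regular. If $\delta$ is even, there is a slice $y'$, equal or adjacent to $y$, with $2\psi(y')=2\psi(y)+\delta$. Then $(t,c)_{y'}$ is a sensor by (a), so $(t,c)_y\in R$ is black. If $\delta=\pm1$, then $(t-\delta,c)_y$ is a sensor by (a), so its neighbor $(t,c-1)_y\in R$ is black. The points used here satisfy \eqref{eq:node}, because $t+1\le n_1-1$, $c\le 0$ and $t+c\ge4$. Thus $R$ becomes black.

\emph{The new column.} If $c_y(t)=c_y(t-1)$, we are done. Otherwise $\delta=0$, $c_y(t-1)=c$ and $c_y(t)=c+1$. The remaining nodes of $\Delta_y(t)$ are then the nodes $(u,c+1)_y$, where $u\le t-1$ by parity. One of them, $(t-1,c+1)_y$, is adjacent to the sensor $(t,c)_y$.

Two consecutive remaining nodes $(u\pm1,c+1)_y$ have the black common neighbor $(u,c)_y$, where $u\le t-2$. Its other neighbors in the slice have the form $(u\pm1,c-1)_y$ and lie in $\Delta_y(t-1)$. Its neighbors $(u,c)_{y'}$ in adjacent slices lie in $\Delta_{y'}(t-1)$, because
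\[
c_{y'}(t-1)\ge1+\Big\lfloor\frac{pc-1-2(d-2)}{p}\Big\rfloor=c .
\]
So the whole column is forced, and the induction is complete.
\end{pf}

For $d=2$ the leading term is $n_1/4$, in agreement with the exact formula of \cite{DH}. For the $n\times n\times n$ grid the theorem gives $\gamma_P(G)=n^2/6+O(n^{3/2})$.

\section{Conclusions}

We have determined how many nodes are needed to control, or observe, a grid whose weights are unknown and of arbitrary sign. In every dimension the number is the size of the smallest face. The proof applies to any Cartesian product, and it also gives the asymptotic power domination number of grids. For positive weights we have identified the grids on which a face is not optimal, and we have constructed optimal sets in dimension three.

Two values remain undetermined in general. One is $\kappa_+$ for grids with $d\ge4$ and $n_d\le\sum_{\ell<d}(n_\ell-1)$. The other is $\kappa$ in case (ii) of Theorem~\ref{thm:torus} with three or more factors, where our bounds differ by a factor $1+1/(2\rho)$.

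\appendix[Classical facts used in the proofs]

(i) \emph{Binomial identity at a root of unity.} Let $\omega$ be a primitive $k$-th root of unity. If $YX=\omega XY$, then $(X+Y)^k=X^k+Y^k$. Indeed, the coefficient of $X^jY^{k-j}$ in the expansion is the Gaussian binomial coefficient $\prod_{i=1}^j(1-\omega^{k-i+1})/(1-\omega^i)$. It vanishes for $0<j<k$.

(ii) \emph{The cycle with one negative edge} \cite{AIM}. Change the sign of one edge in the adjacency matrix of $C_n$. For each $\zeta$ with $\zeta^n=-1$, the vector $(1,\zeta,\dots,\zeta^{n-1})^T$ is an eigenvector with eigenvalue $\zeta+\zeta^{-1}$, when the negative edge joins the last node to the first. So this symmetric matrix has $\lfloor n/2\rfloor$ double eigenvalues and, for odd $n$, one further simple eigenvalue.

(iii) \emph{The Sylvester--Kac matrix} \cite{Kac}. Let $K_n$ be the symmetric matrix with graph $P_n$, zero diagonal, and entries $(K_n)_{j-1,j}=\sqrt{j(n-j)}$ for $j=1,\dots,n-1$. Its eigenvalues are $n-1-2j$, for $j=0,\dots,n-1$.

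\end{document}
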